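\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ap}{\theta_{\mathrm{ap}}}

\title{The Critical Shape-Scale of Bootstrapped Reward Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrapped reward shaping (BSRS) uses $\eta$ times the current value estimate as a shaping potential. Its convergence theorem requires $\eta<(1-\gamma)/(1+\gamma)$, which vanishes at long horizons, although larger values work in experiments. For every finite MDP, we determine the shape-scale $\eta_c$ at which BSRS first loses stability: up to a factor depending only on the transition probabilities, $\min\{1,\eta_c\}$ equals $1-\gamma+\kappa$. Here $\kappa\in[0,1]$ compares the cost of revisiting a state forever with the cost of doing so aperiodically. When $\kappa>0$, we give an explicit range of $\eta$ in which BSRS converges from every initialization at rate $\gamma-\eta(1-\gamma)$, faster than the rate $\gamma$ of value iteration. We also identify exactly the MDPs for which the original range cannot be enlarged.
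\end{abstract}

\section{Introduction}

Potential-based reward shaping changes the rewards of a reinforcement learning problem without changing its optimal policies \cite{ng}. Its benefit depends on the choice of potential. Adamczyk, Makarenko, Tiomkin and Kulkarni \cite{bsrs} proposed BSRS, which reduces this choice to one number: the potential is the agent's value estimate multiplied by a ``shape-scale'' $\eta$. Their main theorem shows that the resulting Bellman operator is a contraction for
\[
-1<\eta<\eta_0\doteq\frac{1-\gamma}{1+\gamma}.
\]

This leaves two questions. First, their grid-world experiment converges well beyond $\eta_0$, and they leave the explanation to future work. Second, for $\eta>0$ their contraction factor is $\gamma+\eta(1+\gamma)$. This is worse than the un-shaped factor $\gamma$, whereas the experiment shows a speedup.

We study both questions for the same operator, with no added step size or safeguard. The obstruction to a large shape-scale turns out to be an oscillation of the value estimates around a periodic part of the MDP. Shaping amplifies the oscillation, while discounting and the cost of suboptimal actions damp it. The actions involved need not be optimal, so the threshold cannot be found by linearizing at the fixed point. Our contributions are as follows:
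\begin{itemize}
\item We prove matching lower and upper bounds on the critical shape-scale of every finite MDP, uniformly in the rewards and the discount factor.
\item We prove convergence at the optimal rate $\gamma-\eta(1-\gamma)$ in an explicit range.
\item We show that the range of \cite{bsrs} extends strictly, at any fixed discount factor, unless the optimal actions trap the agent in a class of even period.
\end{itemize}

\section{Background}

\subsection{Reinforcement Learning}
We consider an MDP with $S\ge2$ states, a finite nonempty set of actions at each state, transition probabilities $p$, rewards $r$ and discount factor $\gamma\in(0,1)$. The smallest positive transition probability is $p_{\min}$. We write $P_{sa}x=\sum_{s'}p(s'|s,a)x(s')$, and $\|\cdot\|$ is the sup-norm. A \emph{pair} is a state--action pair. Policies are deterministic and stationary unless stated otherwise. The un-shaped optimal value functions are $Q^*$ and $V^*$, and the \emph{gap} of a pair is
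\[
\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0 .
\]

\subsection{Bootstrapped Reward Shaping}
Let $\eta\ge0$, $\omega=1+\eta$ and $V^{(n)}(s)=\max_aQ^{(n)}(s,a)$. Shaping the $n$th backup with the potential $\eta V^{(n)}$ gives
\[
Q^{(n+1)}(s,a)=r(s,a)+\gamma\omega P_{sa}V^{(n)}-\eta V^{(n)}(s).
\]
The fixed point found in \cite[Theorem 2]{bsrs} is $Q^{(\infty)}=Q^*-\eta V^*/\omega$, with $V^{(\infty)}=V^*/\omega$. We call BSRS \emph{stable} at $\eta$ if this point is globally asymptotically stable: all orbits converge to it, and orbits that start close to it stay close. The \emph{critical shape-scale} is
\[
\eta_c=\inf\{\eta\ge0:\text{BSRS is not stable at }\eta\}.
\]
The theorem of \cite{bsrs} gives $\eta_c\ge\eta_0$.

We work with the error $x_n=\omega V^{(n)}-V^*$. Substitution gives $Q^{(n+1)}(s,a)-Q^{(\infty)}(s,a)=\gamma P_{sa}x_n-\eta x_n(s)/\omega$ and
\begin{equation}\label{eq:x}
x_{n+1}=\omega Tx_n-\eta x_n,\qquad Tx(s)\doteq\max_a\{-\Delta(s,a)+\gamma P_{sa}x\}.
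\end{equation}
Every $x_0$ arises from some initialization, namely $Q^{(\infty)}+x_0/\omega$. Stability of BSRS is therefore equivalent to stability of $0$ in \eqref{eq:x}. Note that $\|Tx\|\le\gamma\|x\|$.

\subsection{End Components}
An \emph{end component} \cite{dealfaro} is a nonempty set of pairs whose transitions stay within its states and connect those states strongly. For example, every recurrent class of a policy gives one. Its \emph{period} is the greatest common divisor of its cycle lengths, and it is \emph{aperiodic} if the period is one.

Define the \emph{cost} of an end component to be its largest gap. Let $\theta(s)$ be the least cost of an end component containing $s$, and let $\ap(s)$ be the least cost of an aperiodic one. Each is $\infty$ if no such end component exists. Our results are stated in terms of the \emph{aperiodicity ratio}
\begin{equation}\label{eq:kappa}
\kappa=\min_{s:\ \theta(s)<\infty}\frac{\theta(s)}{\ap(s)}\in[0,1],\qquad\text{where }\ \frac00=1,\quad \frac{t}{\infty}=0.
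\end{equation}

\section{Prior Work}

Equation \eqref{eq:x} is value iteration with relaxation factor $\omega$, a method that goes back to Kushner and Kleinman \cite{kk}, Reetz \cite{reetz}, and Porteus and Totten \cite{pt}. Goyal and Grand-Cl\'ement \cite{ggc} prove convergence for $0<\omega<2/(1+\gamma)$, which is the range of \cite{bsrs}. They ask when their rate is tight and whether it can be improved for Bellman operators.

The closest positive result is that of Reetz, extended to $Q$-learning by Kamanchi, Diddigi and Bhatnagar \cite{sor}, whose operator is the BSRS operator with rescaled rewards. They obtain the contraction factor $\gamma-\eta(1-\gamma)$ when $\omega\le\min_{s,a}(1-\gamma p(s|s,a))^{-1}$. This permits $\eta>0$ only if \emph{every} pair has a self-loop, which is a special case of $\kappa=1$. We obtain the same rate without assuming self-loops, although our constants are worse where their result applies.

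The role of periodicity in ordinary value iteration is classical \cite{sf}. Mustafin, Olshevsky and Paschalidis \cite{mop} obtain improved span rates when the optimal policy is irreducible and aperiodic. Lee \cite{lee1,lee2} studies ordinary, relaxed and heavy-ball value iteration through the joint spectral radius of the policy matrices. For \eqref{eq:x}, a criterion that needs every policy matrix to be stable cannot pass $\eta_0$ in a grid-world, since a back-and-forth policy contributes the eigenvalue $-\gamma-\eta(1+\gamma)$. Our argument allows such policies, as well as ties and several recurrent classes. We are not aware of an earlier two-sided estimate of $\eta_c$ for general finite MDPs.

\section{Theory}

In this section we state the main theorem and derive it from two propositions, which are proved in the Appendix. We then draw consequences for long horizons.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
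\begin{theorem}\label{thm:main}
The following hold for every finite MDP.
\begin{enumerate}
\item[(a)] Suppose $\kappa>0$ and put $\ell=600\,S^7p_{\min}^{-S^2}/\kappa$. For $0\le\eta<\gamma/\ell$ and every initialization,
\[
\|V^{(n)}-V^{(\infty)}\|\le\frac{\big(\gamma-\eta(1-\gamma)\big)^n}{1-\eta\ell/\gamma}\,\|V^{(0)}-V^{(\infty)}\|.
\]
\item[(b)] There is a constant $C$, depending only on $p$, such that for all $r$ and $\gamma$,
\[
C^{-1}(1-\gamma+\kappa)\le\min\{1,\eta_c\}\le C\,(1-\gamma+\kappa).
\]
\item[(c)] If the randomized policy that is uniform over optimal actions has a recurrent class of even period, then $\eta_c=\eta_0$. Otherwise $\eta_c>\eta_0$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The rate in (a) cannot be improved, because \eqref{eq:x} multiplies a constant error by exactly $\gamma-\eta(1-\gamma)$. For deterministic transitions, $\ell=600S^7/\kappa$.

The first proposition takes the place of contraction. It bounds the total distance traveled by perturbed, undiscounted value iteration.

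\begin{proposition}[Path Length]\label{prop:path}
Suppose $\kappa>0$. Let $0<\lambda_0\le\lambda_1\le\cdots$ and $L_nz(s)=\max_a\{-\lambda_n\Delta(s,a)+P_{sa}z\}$. Let $z_{n+1}=L_nz_n+u_n$ for $0\le n<m$, and put $R=\|z_0\|+\sum_{n<m}\|u_n\|$. Then $\|z_m\|\le R$ and
\[
\sum_{n<m}\|z_{n+1}-z_n\|\le\ell R .
\]
\end{proposition}

\begin{proposition}[Loss of Stability]\label{prop:upper}
For fixed $p$, the ratio $\min\{1,\eta_c\}/(1-\gamma+\kappa)$ is bounded over all $r$ and $\gamma$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We use a small-gain argument, which treats the shaping term as a perturbation proportional to the step taken. Put $c=\gamma\omega-\eta=\gamma-\eta(1-\gamma)\in(0,1)$, $z_n=x_n/c^n$ and $\lambda_n=1/(\gamma c^n)$. Then \eqref{eq:x} reads $cz_{n+1}=\gamma\omega L_nz_n-\eta z_n$, or
\[
z_{n+1}=L_nz_n+u_n,\qquad u_n=\frac{\eta}{\gamma\omega}(z_{n+1}-z_n).
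\]
Proposition~\ref{prop:path} gives $R\le\|z_0\|+(\eta\ell/\gamma)R$. Hence $\|z_m\|\le R\le\|z_0\|/(1-\eta\ell/\gamma)$, which is the claim.

(b) The upper bound is Proposition~\ref{prop:upper}. By (a) and \cite{bsrs},
\begin{equation}\label{eq:lower}
\eta_c\ge\max\left\{\frac{1-\gamma}{1+\gamma},\ \frac{\gamma\kappa\,p_{\min}^{S^2}}{600S^7}\right\}.
\end{equation}
This gives the lower bound for $\gamma\ge1/2$. For $\gamma<1/2$ the first term exceeds $1/3$.

(c) Let $\eta=\eta_0$. Then $\gamma\omega+\eta=1$, so $\|x_n\|$ is nonincreasing. A recurrent class of even period splits into sets $B^+$ and $B^-$ such that every optimal action in one leads into the other. Take $x_0=\delta(\one_{B^+}-\one_{B^-})$, with $2\delta>0$ below every positive gap. Only optimal actions attain the maximum in \eqref{eq:x}, so $x_n=(-1)^nx_0$ on the class. Thus $\eta_c=\eta_0$.

Now suppose there is no such class. Replace $\Delta$ by $\lambda\Delta$ in \eqref{eq:x}, with any $\lambda\ge0$, and let $\|x_0\|=1$. If $|x_{n+1}(s)|=1$, then $x_n(s)=-x_{n+1}(s)$ and $Tx_n(s)=\gamma x_{n+1}(s)$. So the sets $B_n^\pm=\{s:(-1)^nx_n(s)=\pm1\}$ decrease with $n$. Moreover, if $x_{n+1}(s)=-1$, every action at $s$ with $\Delta(s,a)=0$ leads into $\{x_n=-1\}$.

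If $\|x_{2S}\|=1$, the two sets are unchanged over some two consecutive steps and are not both empty. Optimal actions in each then lead into the other, which produces a recurrent class of even period. Hence $\|x_{2S}\|<1$.

For $\eta\le1$ we have $\|x_n\|\le3^n$, so the first $2S$ iterates do not depend on $\lambda$ once $\lambda$ exceeds a fixed bound. By compactness there is $\xi<1$ with $\|x_{2S}\|\le\xi$ for all unit $x_0$, all $\lambda\ge0$ and all $\eta$ near $\eta_0$. Rescaling $x_0$ amounts to rescaling the gaps. Therefore $\|x_{2S}\|\le\xi\|x_0\|$ for every $x_0$ in the original MDP, and $\eta_c>\eta_0$.
\end{proof}

\begin{remark}
The constant in (b) must depend on $p$. A two-state chain with one action that switches state with probability $1-\epsilon$, where $0<\epsilon<1/2$, has $\kappa=1$. Its eigenvalues give $\eta_c\to\epsilon/(1-\epsilon)$ as $\gamma\to1$.
\end{remark}

\subsection{Horizon-Free Shaping}
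Theorem~\ref{thm:main} decides when one interval of positive shape-scales is safe at every discount factor.

\begin{proposition}[All Rewards]
For fixed $p$, we have $\inf_{r,\gamma}\eta_c>0$ if and only if every recurrent class of every policy is aperiodic.
\end{proposition}
\begin{proof}
Every end component contains a recurrent class of a policy. If all such classes are aperiodic, so are all end components, and $\kappa=1$. If a policy has a periodic recurrent class, give its actions reward $0$ and all other actions reward $-1$. States in that class have $\theta=0$ and $\ap\ge1$, so $\kappa=0$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proposition}[Fixed Rewards]
For fixed $p$ and $r$, either $\inf_\gamma\eta_c>0$, or $\eta_c=\Theta(1-\gamma)$ as $\gamma\to1$. The first case holds exactly when $\lim_{\gamma\to1}\kappa>0$.
\end{proposition}
\begin{proof}
Some policy is optimal for all $\gamma$ near $1$ \cite{blackwell}. The gaps are then rational functions of $\gamma$, and their order is eventually fixed. So $\kappa$ is a bounded rational function near $1$, and it either has a positive limit or is $O(1-\gamma)$. Apply Theorem~\ref{thm:main}(b).
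\end{proof}

\section{Examples}

\subsection{Three States}
A small example shows why a ratio of gaps appears. There is an absorbing state with reward $0$. At each of two other states the agent can move to the absorbing state with reward $0$, swap states with reward $-t$, or stay with reward $-t'$, where $0<t<t'$. Then $\kappa=t/t'$.

Near the fixed point, \eqref{eq:x} is linear and stable for all $0\le\eta<1$. However, suppose $1-\gamma+\gamma\kappa\le\eta<1$ and put $v=t/(\eta-1+\gamma)$. Then $\gamma v\le t'$ and $\gamma v-t=(1-\eta)v$. Listing the absorbing state last, we find the periodic orbit
\[
(v,-\eta v,0)\ \longmapsto\ (-\eta v,v,0)\ \longmapsto\ (v,-\eta v,0).
\]

\subsection{Grid-Worlds}
Consider a deterministic grid-world with moves in four directions and a reachable absorbing goal. The reward is $1$ on entering the goal and $0$ otherwise. Assume that the non-goal cells are connected and that there are at least two of them. A move into a wall is either unavailable or leaves the agent in place.

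If all such moves are unavailable, every end component other than the goal is bipartite. Then $\kappa=0$ and $\eta_c=\Theta(1-\gamma)$.

Suppose instead that \emph{one} non-goal cell allows such a move. The non-goal pairs that do not enter the goal now form an aperiodic end component. Every positive gap lies between $(1-\gamma)\gamma^S$ and $2(1-\gamma)$, and every non-goal end component contains a positive gap. Thus $\kappa\ge\gamma^S/2$. Use the first term of \eqref{eq:lower} when $1-\gamma\ge1/(2S+2)$ and the second otherwise. This gives
\[
\eta_c\ge\frac1{2400S^7}\qquad\text{for every }\gamma\in(0,1).
\]
The two versions have identical dynamics near the fixed point, yet a single suboptimal action changes the order of the threshold.

\section{Discussion}

The stable range of BSRS is governed by two terms. The term $1-\gamma$ comes from discounting and is the one captured by the contraction argument of \cite{bsrs}. The term $\kappa$ comes from aperiodicity and can persist at arbitrarily long horizons.

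Our constants are far from optimal. The explicit range in Theorem~\ref{thm:main}(a) exceeds $\eta_0$ only when $\gamma$ is very close to one, and it does not predict the best shape-scale found numerically in \cite{bsrs}. The upper constant in (b) and the margin in (c) come from compactness arguments and are not explicit. All results concern exact backups in finite MDPs. Finding the correct dependence on $S$ and $p_{\min}$ remains open.

\appendix
\section{Proofs}

\subsection{A Bound on Potentials}
Put $H=Sp_{\min}^{-(S-1)}$. Suppose that, under a policy, a target set is reachable from every state of a closed set. It is then hit within $S-1$ steps with probability at least $p_{\min}^{S-1}$, so its expected hitting time is at most $H-1$. In particular, stationary probabilities on a recurrent class are at least $1/H$.

The following lemma is a standard consequence of optimal stopping, in the spirit of Hoffman's error bound \cite{hoffman}. It also applies to the MDP restricted to an end component.

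\begin{lemma}\label{lem:pot}
Let $G\ge0$, and let $f\le G$ be a function on pairs whose stationary mean is nonpositive on every recurrent class of every policy. Then there is a state function $h$ with $0\le h\le HG$ and $f(s,a)+P_{sa}h\le h(s)$ for all pairs.
\end{lemma}
\begin{proof}
Let a controller collect rewards $f$, with discounting and the option to stop. Each of the finitely many stationary rules has nonpositive average reward. The optimal values therefore stay bounded as the discount tends to one, and any limit point satisfies $h\ge0$ and $f+Ph\le h$.

Among all such $h$, choose one with the smallest sum. Let $B$ be the set of states from which $\{h=0\}$ cannot be reached using pairs at which equality holds. If $B$ were nonempty, lowering $h$ slightly on $B$ would preserve all the inequalities. So $B$ is empty, and some policy reaches $\{h=0\}$ from every state using only such pairs. Then $h$ is the expected sum of $f$ until that time, which is at most $HG$.
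\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}
Put $D=(S-1)^2+1$ and $q=p_{\min}^D$, and note that $D+1\le S^2$. By Wielandt's theorem \cite{wielandt}, in a strongly connected aperiodic digraph with at most $S$ vertices, every ordered pair of vertices is joined by a walk of length exactly $D$. Define
\[
\Lambda=\frac{S^4H^2}{q\kappa}=\frac{S^6p_{\min}^{-S^2}}{\kappa},\qquad N=\lceil28\Lambda\rceil,\qquad \beta=\frac{4S^3H}{q\kappa N}\le\frac1{7S}.
\]
Let $g_n=L_nz_n-z_n$ and $G_n=\|g_n^+\|$, where $g^+$ is the positive part. In Steps 1--4 we assume that all $u_n=0$ and prove
\begin{equation}\label{eq:window}
G_N\le\tfrac12G_0+\beta\sum_s\big(z_0(s)-z_N(s)\big).
\end{equation}

\paragraph{Step 1: the values cannot rise far.}
Let $\pi_n$ attain the maximum in $L_nz_n$. Since $\lambda_n\ge\lambda_{n-1}$,
\begin{equation}\label{eq:sub}
g_n(s)\le P_{s\pi_n(s)}\,g_{n-1}.
\end{equation}
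So $G_n$ is nonincreasing. Write $G=G_0$. If $G=0$, then $G_N=0$ and $z_N\le z_0$, so \eqref{eq:window} holds. Assume $G>0$.

For each $i$, Lemma~\ref{lem:pot} applies to $f(s,a)=-\lambda_i\Delta(s,a)+P_{sa}z_i-z_i(s)\le G$. It gives $0\le h_i\le HG$ with $L_n(z_i+h_i)\le z_i+h_i$ for all $n\ge i$. By monotonicity of $L_n$,
\begin{equation}\label{eq:rise}
z_n\le z_i+h_i\le z_i+HG\qquad(n\ge i).
\end{equation}

Put $\phi=z_0+h_0$ and define shaped gaps $\widetilde\Delta_n(s,a)=\lambda_n\Delta(s,a)+\phi(s)-P_{sa}\phi\ge0$. Fix a state $s_{N-1}$ and run a chain with decreasing time index, taking $a_n=\pi_n(s_n)$ and $s_{n-1}\sim p(\cdot|s_n,a_n)$. We have
\[
(\phi-z_{n+1})(s_n)=\widetilde\Delta_n(s_n,a_n)+P_{s_na_n}(\phi-z_n).
\]
Since $\phi-z_n\ge0$ for all $n$, it follows that
\begin{equation}\label{eq:cost}
\E\sum_{n<N}\widetilde\Delta_n(s_n,a_n)\le\sum_s(\phi-z_N)(s)\le W\doteq SHG+\sum_s\big(z_0(s)-z_N(s)\big).
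\end{equation}

\paragraph{Step 2: time spent outside cheap end components.}
Put $\tau=q\kappa G/(4S^3)$ and $U_n=\{s:\lambda_n\theta(s)\le\tau\}$. These sets decrease with $n$ and contain the recurrent states of an optimal policy. So $\{0,\dots,N-1\}$ splits into at most $S$ intervals on which $U_n$ is constant. Let $I=\{i,\dots,j\}$ be one of them, with set $U$.

A recurrent class not contained in $U$ has a pair with $\lambda_i\Delta>\tau$. The stationary mean of $\widetilde\Delta_i$ on that class equals the mean of $\lambda_i\Delta$, so it is at least $\tau/H$. Lemma~\ref{lem:pot} therefore applies to $f=(\tau/H)\one\{s\notin U\}-\widetilde\Delta_i$. It gives $0\le h\le\tau$ with
\[
(\tau/H)\one\{s\notin U\}\le\widetilde\Delta_n(s,a)+h(s)-P_{sa}h\qquad(n\in I).
\]
Along the chain, the $h$ terms telescope in expectation. Summing over the intervals and using \eqref{eq:cost},
\begin{equation}\label{eq:outside}
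\E\,\#\{0\le n<N:s_n\notin U_n\}\le HW/\tau+SH.
\end{equation}

\paragraph{Step 3: increments inside cheap end components.}
Fix $I$ and $s\in U$. By \eqref{eq:kappa}, $s$ lies in an aperiodic end component $E$ on which $\lambda_n\Delta\le\tau/\kappa$ for all $n\in I$. Hence $m_n=\min_Ez_n+n\tau/\kappa$ is nondecreasing for $i\le n\le j+1$.

From any state of $E$, a controller using only pairs of $E$ can be at $s$ after exactly $D$ steps with probability at least $q$. For $i\le n\le j-D$ this gives
\[
m_{n+1+D}\ge m_{n+1}+q\big(z_{n+1}(s)-\min\nolimits_Ez_{n+1}\big),
\]
and consequently
\[
g_n(s)\le\big(z_{n+1}(s)-\min\nolimits_Ez_{n+1}\big)+(m_{n+1}-m_n)\le\frac{m_{n+1+D}-m_n}{q}.
\]
The right side is nonnegative. When we sum it over $n$, each increment of $m$ is counted at most $D+1$ times. The remaining terms $g_n^+(s)$, at most $D$ in number, are each at most $G$. By \eqref{eq:rise},
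\begin{equation}\label{eq:inside}
\sum_{n\in I}g_n^+(s)\le DG+\frac{D+1}{q}(m_{j+1}-m_i)\le\frac{S^2}{q}\Big(2HG+\frac{|I|\tau}{\kappa}\Big).
\end{equation}

\paragraph{Step 4: averaging.}
By \eqref{eq:sub}, $g_{N-1}(s_{N-1})\le\E\,g_n(s_n)$ for every $n<N$. Sum this over $n$, using \eqref{eq:inside} when $s_n\in U_n$ and \eqref{eq:outside} otherwise. Since $s_{N-1}$ was arbitrary,
\begin{align*}
NG_N\le NG_{N-1}&\le\frac{2S^4HG}{q}+\frac{S^3N\tau}{q\kappa}+G\Big(\frac{HW}{\tau}+SH\Big)\\
&\le\frac{NG}{4}+7\Lambda G+N\beta\sum_s\big(z_0(s)-z_N(s)\big).
\end{align*}
This proves \eqref{eq:window}.

\paragraph{Step 5: perturbations.}
Now let the $u_n$ be arbitrary, and extend the sequence with $u_n=0$ for $n\ge m$. Each $L_n$ is nonexpansive and fixes $0$, so $\|z_n\|\le R$ for all $n$.

Let $e_k=\sum_{kN\le n<(k+1)N}\|u_n\|$. Up to time $(k+1)N$, the sequence stays within $e_k$ of the unperturbed one started from $z_{kN}$. The map $z\mapsto\|(L_nz-z)^+\|$ is $2$-Lipschitz, so \eqref{eq:window} gives
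\[
G_{(k+1)N}\le\tfrac12G_{kN}+\beta\sum_s\big(z_{kN}(s)-z_{(k+1)N}(s)\big)+3e_k .
\]
Summed over $k$, the middle term telescopes to at most $2R/7$. Since $G_0\le2\|z_0\|$, we obtain $\sum_kG_{kN}\le7R$.

Within block $k$ we have $\|(z_{n+1}-z_n)^+\|\le G_{kN}+3e_k$. Each coordinate therefore rises by at most $10NR$ in total, and its total variation is at most $(20N+2)R$. Finally, $S(20N+2)\le600S\Lambda=\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}
The idea is to start an oscillation on a periodic end component. If BSRS is stable, the errors attain a maximum. We show that on some end component this maximum is reached only after the oscillation has died out. The mean error there must then have risen without help from outside, which turns out to be impossible.

Suppose the proposition fails. Then there is a sequence of rewards and discount factors along which $\varepsilon\doteq1-\gamma+\kappa=o(\min\{1,\eta_c\})$. All asymptotic notation refers to this sequence and is uniform in the iteration index $n$. We write $u\ll v$ for $u=o(v)$ and pass to subsequences freely. In particular, we assume that the order of the gaps and the set of zero gaps are fixed.

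\paragraph{Step 1: choice of scales.}
Choose $\eta$ with $\eta/\varepsilon\to\infty$ so slowly that $\eta\ll\min\{1,\eta_c\}$ and every ratio of two positive gaps is either $\ll\eta$ or $\gg\eta$. BSRS is stable at this $\eta$, and $1-\gamma=o(\eta)$.

Call a state \emph{fragile} if $\theta(s)<\infty$ and $\theta(s)/\ap(s)\ll\eta$. One exists because $\kappa\ll\eta$. Let $s_0$ be a fragile state with the least value of $\theta$, and put $t=\theta(s_0)$. Call a pair \emph{high} if its gap satisfies $\Delta>0$ and $t\ll\eta\Delta$, and \emph{low} otherwise. Let $b$ be the largest low gap. Then $t\le b$ and $\eta b=o(t)$, with $b=0$ if $t=0$.

Choose $\rho>0$ so that $t\ll\eta\rho$, all high gaps are $\gg\rho$, and every gap is either $\ll\eta\rho$ or $\gg\eta\rho$. If $t>0$, it suffices to let $\eta\rho/t\to\infty$ slowly. If $t=0$, take $\rho$ much smaller than every positive gap. Scaling the rewards changes neither $\kappa$ nor $\eta_c$, so we may assume $\rho=1$. Thus
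\begin{equation}\label{eq:scales}
t=o(\eta),\qquad\eta b=o(t),\qquad b=o(1),\qquad\text{high gaps}\to\infty .
\end{equation}

From now on, a \emph{component} is a maximal end component of low pairs. Components have disjoint state sets, and every end component of low pairs lies in one of them. An \emph{exit} is a low pair that belongs to no component. We record three facts.
\begin{enumerate}
\item[(i)] The component $E_0$ containing $s_0$ is periodic, since $\ap(s_0)$ is infinite or a high gap.
\item[(ii)] In a periodic component, every state has $\theta(s)\ge t$. Indeed, $\ap(s)$ is infinite or a high gap, so a state with $\theta(s)<t$ would be fragile, contrary to the choice of $s_0$.
\item[(iii)] In an aperiodic component, every state has $\theta(s)/\ap(s)\gg\eta$. Otherwise the state is fragile with $0<\ap(s)\le b$. Then $t>0$ and $t\le\theta(s)=o(\eta b)=o(t)$, which is absurd.
\end{enumerate}

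\paragraph{Step 2: choice of orbit.}
Let $x_0$ equal $v\ge0$ on one cyclic class of $E_0$ and $0$ elsewhere. By stability, $\sup_n\|x_n\|$ is continuous in $v$. It vanishes at $v=0$ and is at least $v$, so we can choose $v$ to make it equal to $1$. High pairs then never attain the maximum in \eqref{eq:x}, and
\begin{equation}\label{eq:near}
\|x_{n+1}-Tx_n\|\le2\eta .
\end{equation}

Put $M(s)=\sup_nx_n(s)\in[0,1]$. We claim that $\|M\|$ is bounded away from zero. Fix an optimal policy, and let $\mu$ be its stationary law on a recurrent class. Then $\mu x_{n+1}\ge(\gamma\omega-\eta)\mu x_n$, so $\mu x_n\ge0$. Hence $x_n\ge-H\|M\|$ at recurrent states. From any other state, apply \eqref{eq:near} along this policy until it reaches a recurrent state or time $0$. This gives $x_n\ge-H\|M\|-2\eta H$ everywhere. Since $\sup_n\|x_n\|=1$, we conclude that $\|M\|\ge1/H-2\eta$.

\paragraph{Step 3: some component rises above its exits.}
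For a component $E$, let $A_E=\max_EM$. Let $F_E\ge0$ be the largest value of $P_{sa}M$ over exits at states of $E$, or $0$ if there are none.

Pass to a subsequence on which $M\to\bar M$, and suppose that $\lim(A_E-F_E)\le0$ for every $E$. Let $Z$ be the set on which $\bar M$ attains its positive maximum. Every component meeting $Z$ then has an exit whose successors all lie in $Z$. So does every state of $Z$ outside the components, by \eqref{eq:near} and because $x_0$ vanishes there.

Select these exits, together with all pairs of the components that meet $Z$. The selected system is closed under transitions. A terminal strongly connected part of it is an end component of low pairs, so it lies in a component $E$, which must meet $Z$. Being terminal, it contains all states of $E$, and hence the selected exit of $E$. This contradicts the definition of an exit.

We may therefore fix a component $E$ and a constant $\delta>0$ such that $A\doteq A_E$ and $F\doteq F_E$ satisfy
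\[
A\ge F+4\delta .
\]
Let $\theta_E=\min_E\theta\le b$, which is the least cost of an end component inside $E$. Lemma~\ref{lem:pot}, applied on $E$ to $f=\theta_E/H-\Delta$, gives
\begin{equation}\label{eq:h}
0\le h\le b,\qquad-\Delta(s,a)+P_{sa}h\le h(s)-\theta_E/H\quad\text{for }(s,a)\in E.
\end{equation}
If $\theta_E\gg\eta$, then $E\ne E_0$, so $x_0=0$ on $E$. Induction using \eqref{eq:near} and \eqref{eq:h} then gives $x_n\le F+2\eta+h$ on $E$, contrary to $A\ge F+4\delta$. By the choice of $\rho$, it follows that $\theta_E=o(\eta)$.

\paragraph{Step 4: high values are nearly constant on cyclic classes.}
Let $d\ge1$ be the period of $E$. Let $K_j$, $j\in\mathbb Z/d\mathbb Z$, be its cyclic classes, so that pairs of $E$ lead from $K_j$ into $K_{j+1}$. Let $y_j(n)$ and $\underline y_j(n)$ be the maximum and minimum of $x_n$ on $K_{j-n}$. Choose a multiple $D'$ of $d$ such that every ordered pair of states in the same class is joined by a walk of length $D'$ in $E$, and put $q'=p_{\min}^{D'}$.

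By \eqref{eq:near},
\begin{equation}\label{eq:slow}
y_j(n+1)\le\max\{y_j(n),F\}+2\eta .
\end{equation}
Also $x_{n+1}(s)\ge P_{sa}x_n-o(1)$ for $(s,a)\in E$. Therefore
\begin{equation}\label{eq:mix}
\underline y_j(n+1)\ge\underline y_j(n)-o(1),\qquad
\underline y_j(n+D')\ge(1-q')\underline y_j(n)+q'y_j(n)-o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:flat}
y_j(n)\ge F+\delta\quad\Longrightarrow\quad y_j(n)-\underline y_j(n)=o(1).
\end{equation}
Fix an integer $k$. By \eqref{eq:slow}, $y_j(n')\ge y_j(n)-o(1)$ whenever $\max\{0,n-kD'\}\le n'\le n$. If $n\ge kD'$, the second inequality in \eqref{eq:mix} gives $y_j(n)-\underline y_j(n)\le2(1-q')^k+o(1)$. If $n<kD'$, the first inequality and $\underline y_j(0)=y_j(0)$ give the bound $o(1)$. Since $k$ is arbitrary, \eqref{eq:flat} follows.

\paragraph{Step 5: all classes approach the maximum together.}
Take a recurrent class of a policy inside $E$ whose gaps are at most $\theta_E$. Let $\mu_j$ be its stationary law conditioned on $K_j$. One transition carries $\mu_j$ to $\mu_{j+1}$. Put $w_j(n)=A-\mu_{j-n}x_n\ge0$. Averaging \eqref{eq:x} and using $\theta_E+1-\gamma=o(\eta)$ gives
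\begin{equation}\label{eq:w}
w_j(n+1)\le(1+\eta)w_j(n)-\eta w_{j-1}(n)+o(\eta).
\end{equation}

Suppose $w_j(n)=o(1)$. By \eqref{eq:w}, $w_j$ remains $o(1)$ for the next $O(1/\eta)$ steps. Summing \eqref{eq:w} over the next $\lceil1/\eta\rceil$ steps gives $\eta\sum w_{j-1}=o(1)$, so $w_{j-1}=o(1)$ at one of those times.

The supremum $A>0$ is attained, because $x_n\to0$ as $n\to\infty$. By \eqref{eq:flat}, some $w_j$ is $o(1)$ at that time. Applying the preceding observation $d-1$ times, we find a time $n_1$ with
\[
y_j(n_1)\ge A-o(1)\qquad\text{for all }j.
\]
Let $n_0$ be the least time such that $y_j(n)>F+2\delta$ for all $j$ and all $n_0\le n\le n_1$. By (i), $x_0$ vanishes on some cyclic class of $E$, so $n_0\ge1$. By \eqref{eq:slow}, some $y_j(n_0)$ is at most $F+2\delta+2\eta$, and the others are at most $A$. Hence
\begin{equation}\label{eq:gain}
\sum_jy_j(n_1)-\sum_jy_j(n_0)\ge2\delta-o(1).
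\end{equation}

By \eqref{eq:flat}, $x_n\ge F+2\delta-o(1)$ on $E$ for $n_0\le n\le n_1$. During this interval every pair of $E$ has value $-\Delta(s,a)+\gamma P_{sa}x_n>F+\delta$, and so beats every exit. Thus, on $E$,
\[
x_{n+1}=\omega T_Ex_n-\eta x_n\quad\text{and}\quad x_n>0\qquad(n_0\le n\le n_1),
\]
where $T_E$ maximizes only over pairs of $E$. It remains to show that this is incompatible with \eqref{eq:gain}.

\paragraph{Step 6: the case $d=1$.}
Form an MDP from $E$ with rewards $-\Delta$. Add an absorbing state with reward $0$, and at each state add an action with reward $0$ that leads to it. The optimal value is $0$, so the pairs of $E$ keep their gaps. For states of $E$, the original minima $\theta$ and $\ap$ are attained inside $E$, so they are unchanged. By (iii), the new MDP has aperiodicity ratio $\gg\eta$.

Extend $x_n$ by $0$ at the new state. The added actions have value $0$ and are never maximizers between times $n_0$ and $n_1$, so $x_n$ follows \eqref{eq:x} for the new MDP. Theorem~\ref{thm:main}(a), whose proof uses only Proposition~\ref{prop:path}, gives $y_0(n_1)\le(1+o(1))y_0(n_0)$. This contradicts \eqref{eq:gain}.

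\paragraph{Step 7: the case $d\ge2$.}
Define the seminorm $\sigma(x)=\max_j(\max_{K_j}x-\min_{K_j}x)$ and put $\sigma_n=\sigma(x_n)$. The map $T_E$ is nonexpansive for $\sigma$, and $\sigma(T_E0)\le b$. The walks of Step 4 give
\[
\sigma(T_E^{D'}x)\le(1-q')\sigma(x)+D'b .
\]
Between times $n_0$ and $n_1$ we have $\sigma(x_{n+1}-T_Ex_n)\le\eta(2\sigma_n+b)$. Hence $\sigma_{n+1}\le(1+2\eta)\sigma_n+2b$ and $\sigma_{n+D'}\le(1-q'/2)\sigma_n+O(b)$ within this interval. Since $\sigma_{n_0}\le2$,
\begin{equation}\label{eq:sigma}
\sum_{n_0\le n<n_1}\sigma_n=O\big(1+(n_1-n_0)b\big).
\end{equation}

Let $Y_j(n)=\max_{K_{j-n}}(x_n-h)$, with $h$ from \eqref{eq:h}. For $s\in K_{j-n-1}$, positivity of $x_n$ and \eqref{eq:h} give
\[
(T_Ex_n-h)(s)\le Y_j(n)-\theta_E/H,\qquad(x_n-h)(s)\ge Y_{j-1}(n)-\sigma_n-b .
\]
Since $x_{n+1}-h=\omega(T_Ex_n-h)-\eta(x_n-h)$, we obtain
\[
Y_j(n+1)\le(1+\eta)Y_j(n)-\eta Y_{j-1}(n)-\theta_E/H+\eta(\sigma_n+b).
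\]
Summing over $j$ and $n$ and using \eqref{eq:sigma},
\[
\sum_jY_j(n_1)-\sum_jY_j(n_0)\le O(\eta)+(n_1-n_0)\big(O(\eta b)-d\,\theta_E/H\big).
\]
The last term is eventually nonpositive, because $\theta_E\ge t$ by (ii) and $\eta b=o(t)$ by \eqref{eq:scales}. Since $|Y_j-y_j|\le b=o(1)$, this contradicts \eqref{eq:gain} and completes the proof. \qed

\end{document}
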